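# The Price of a Balanced Discrimination Index: Interval Chaining Is the Optimal Fair Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Joseph, Kearns, Morgenstern, Neel and Roth proposed two tests for a learner that chooses among applicants. *Rawlsian fairness* forbids favoring a worse applicant over a better one. The *discrimination index* compares how often a subgroup loses and gains from the learner's mistakes. They designed interval chaining to pass the first test, and saw in simulation that it also did well on the second.

We ask what passing the second test costs. In linear contextual bandits with regular feature densities, suppose the realized index of every contested subgroup must be within $\gamma/2$ of $1/2$ in root mean square, where $\log^2T\ll\gamma^{-2}\ll\sqrt T$. The least possible regret of a fair learner is $(1+o(1))K/\gamma^2$, where $K$ is the value of an explicit quadratic program. Without the fairness constraint it is asymptotically half as large. The fair optimum is attained by chaining intervals whose widths are Lagrange multipliers of the index constraints, and every optimal fair learner asymptotically agrees with this rule.

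## 1 Introduction

A lender that is still learning will sometimes give a loan to the wrong applicant. Each such mistake has a *victim*, the best applicant, and a *beneficiary*, the one chosen. Joseph et al. [5] define the discrimination index of a subgroup as the expected share of its appearances in mistakes in which it is the victim. For the population as a whole this share is $1/2$. A subgroup with a much larger index pays for errors from which others profit.

The theory in [5] concerns a different requirement: within a round, no applicant may be favored over a better one. Their algorithms meet it by *chaining*. They place an interval around each estimated quality, link the intervals that overlap, and hold a lottery in the top chain. In an experiment, chaining also avoided the skewed indices produced by an optimistic algorithm, a finding that their theory left unexplained.

We treat the index as a constraint in its own right:

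> *How much regret must a learner accept to keep every subgroup's index near $1/2$, and what does the cheapest such learner look like?*

A lender lives through only one run, so we control the realized index, which also controls its expectation.

The order of the answer has a short explanation. After $T$ rounds, the number of members of a subgroup who deserved loans is still uncertain by about $\sqrt T$. The difference between its numbers of victims and beneficiaries is therefore at least that large. For this difference to be a $\gamma$ fraction of the total, the learner must make about $\sqrt T/\gamma$ mistakes. The cheapest ones occur at quality gaps below $1/(\gamma\sqrt T)$ and cost about $\gamma^{-2}$ in all. Balance is thus bought by diluting unavoidable errors with deliberate, even-handed ones.

Our results determine the constant and the form of the optimal rule.

- **The exact price** (Theorems 1 and 2). The optimal regret is $(K+o(1))/\gamma^2$ for fair learners and $(K/2+o(1))/\gamma^2$ for unconstrained learners. Our algorithms know neither the coefficients nor the feature distributions.
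- **Chaining is forced** (Theorem 3). A fair learner could use any function of two applicants to decide whether they enter a lottery. At the optimum, it must give each applicant a width and hold a lottery when their gap is below the *sum* of the widths. This is interval overlap.
- **Standard algorithms** (Theorem 4). Under RidgeFair, the confidence-interval chaining algorithm of [5], every contested subgroup's index tends to $1/2$. Under optimism with the same intervals, some index stays away from $1/2$.

We know of no earlier upper or lower bound for the discrimination index. The fairness definition and chaining come from [5, 6]. In closely related linear models with a margin condition, the optimal regret is $\Theta(\log T)$ without fairness [4] and $\Theta(\log^2T)$ with it [15]. Our range of $\gamma$ begins where balance costs more than the latter. Other work studies who bears the regret of exploration [2, 11], equal error rates under partial feedback [3], selection in proportion to the chance of being best [8], and fairness over rich families of subgroups [7]. Randomizing near a decision boundary also arises in tie-breaker designs [10] and under Lipschitz fairness constraints [13], for different reasons.

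Our lower bound combines the classical local-prior method [12] with a Neyman–Pearson comparison. Fitting a separate regression on each block of rounds is familiar from inference for batched bandits [14].

## 2 Definitions: Learning, Fairness and Balance

We use the model of [5]. There are $k\ge2$ groups. In each round $t\le T$, one applicant arrives from each group $i$, with features drawn independently from a distribution $\mathcal D_i$ on the unit ball of $\mathbb R^d$. We identify an applicant with the vector $a\in\mathbb R^{kd}$ that has these features in block $i$ and zeros elsewhere. Her quality is $b\cdot a$, where $b=(b_1,\dots,b_k)$ is unknown and $|b_i|\le1$.

The learner sees the applicants $a_{t,1},\dots,a_{t,k}$ and chooses $a_{t,j}$ with a probability $\pi_{t,j}$ determined by them and by the history. Write $a_t$ for its choice and $a_t^*$ for the best applicant. It observes $r_t=b\cdot a_t+\xi_t$, with independent noise $\xi_t\sim N(0,1)$. Its regret is
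$$R_b(T)=\mathbb E_b\sum_t b\cdot(a_t^*-a_t).$$

**Definition 1 (Fairness [5]).** An algorithm is *$\delta$-fair* at $b$ if, with probability at least $1-\delta$, the inequality $b\cdot a_{t,i}>b\cdot a_{t,j}$ implies $\pi_{t,i}\ge\pi_{t,j}$ for all $t,i,j$.

A *subgroup* $P$ is any Borel set of applicants. Among the rounds with $a_t\ne a_t^*$, let $V_P$ count those with $a_t^*\in P$ and let $B_P$ count those with $a_t\in P$. The *imbalance* of $P$ is
$$Z_P=\frac{V_P-B_P}{V_P+B_P},\qquad\text{with }0/0=0 .$$
The realized index is $(1+Z_P)/2$. Its expectation is the index of [5].

We fix the $\mathcal D_i$ and work near a parameter $\beta$. Let $\Sigma=\mathbb E_\beta[a_t^*a_t^{*\top}]$, which is block diagonal.

**Definition 2 (Regularity).** The instance is *regular* if the following hold.

1. For each $i$, $0<|\beta_i|<1$, and $\mathcal D_i$ has a bounded density $p_i$ such that, with $v=\beta_i/|\beta_i|$,
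$$\int_{v^\perp}|p_i(y+rv)-p_i(y+r'v)|\,dy\le C|r-r'|\quad\text{for all }r,r'.$$
2. Each group is best with positive probability, so that $\Sigma\succ0$.
3. Some subgroup is contested, in the sense defined next.

Condition 1 holds for densities that are Lipschitz on $\mathbb R^d$. It also holds for the uniform distribution on a polytope with no facet orthogonal to $\beta_i$.

To describe near ties, let $F_j$ be the distribution function of $\beta$-quality in group $j$, and define the slice integral
$$S_j^q[\phi]=\frac1{|\beta_j|}\int_{\beta_j\cdot y=q}\phi(y)p_j(y)\,dy .$$
For an applicant $a$ of group $i$ with $q=\beta\cdot a$, define a measure $\nu_a$ on her rivals by
$$\int\phi\,d\nu_a=\sum_{j\ne i}S_j^q[\phi]\prod_{l\ne i,j}F_l(q).$$
It describes the rivals who tie with $a$ for first place. Its total mass $h(a)$ is bounded.

Write $\mathcal D=\sum_i\mathcal D_i$ and $\langle u,w\rangle=\int uw\,d\mathcal D$. By Fubini's theorem, the measure $\nu_a(da')\mathcal D(da)$ is symmetric in $a$ and $a'$. A subgroup is *contested* if $\langle1_P,h\rangle>0$, that is, if its members take part in near ties.

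Throughout, $T\to\infty$ with the instance fixed, and $\gamma=\gamma_T$. Put
$$U_T=\{b:|b-\beta|\le \log T/\sqrt T\},\qquad R(T)=\sup_{b\in U_T}R_b(T).$$
The neighborhood $U_T$ serves to exclude algorithms that simply guess $\beta$.

**Definition 3 (Balance).** An algorithm, given $T$ as input, is *$\gamma$-balanced* if every contested subgroup $P$ satisfies
$$\limsup_{T\to\infty}\ \sup_{b\in U_T}\gamma^{-2}\,\mathbb E_bZ_P^2\le1 .$$

We write $\|x\|_M^2=x^\top Mx$, and $x\ll y$ for $x=o(y)$. Constants may depend on the instance. We use the scale
$$\tau=\frac1{\gamma\sqrt T},\qquad\text{so that}\qquad \tau T=\frac{\sqrt T}{\gamma},\quad \tau^2T=\gamma^{-2}.$$

## 3 Optimal Fair and Balanced Algorithms

We first identify the constant $K$. Define
$$g(a)=\int(a-a')\,\nu_a(da'),\qquad \sigma(a)=\|g(a)\|_{\Sigma^{-1}},\qquad g_P=\int_Pg\,d\mathcal D .$$
Lemma 2 will show that $g(a)$ is the gradient, in the parameter, of the probability that $a$ is best. So $\sigma(a)$ measures how hard it is to learn what $a$ is due. We have $\sigma\le Ch$, and $\sigma>0$ almost everywhere on $\{h>0\}$.

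For a function $w$ on applicants, let
$$(Aw)(a)=\int\big(w(a)+w(a')\big)\nu_a(da'),$$
$$Q(w)=\langle w,Aw\rangle=\tfrac12\iint\big(w(a)+w(a')\big)^2\nu_a(da')\mathcal D(da).$$
The operator $A$ is bounded, self-adjoint and positive semidefinite on $L^2(\mathcal D)$. Set
$$J(w)=\langle w,\sigma\rangle-\tfrac12Q(w),\qquad K=\sup_{w\ge0}J(w). \tag{1}$$

**Lemma 1.** *We have $0<K<\infty$, and (1) has a bounded maximizer $w^*$. It satisfies $Aw^*\ge\sigma$ almost everywhere and $Q(w^*)=\langle w^*,\sigma\rangle=2K$. For every $w\ge0$,*
$$K-J(w)\ge\tfrac12Q(w-w^*).$$

*Proof.* For $w\ge0$ we have $\langle w^2,h\rangle\le Q(w)\le2\langle w^2,h\rangle$. Thus $-J$ is convex, continuous and coercive on the nonnegative cone of $L^2(h\,d\mathcal D)$, and a maximizer exists. Set it to zero where $h=0$. Small constant functions show that $K>0$.

The first-order conditions say that $Aw^*\ge\sigma$, with equality where $w^*>0$. Hence $Q(w^*)=\langle w^*,\sigma\rangle=2K$. Where $h>0$, they give
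$$w^*(a)=\frac{\big(\sigma(a)-\int w^*d\nu_a\big)_+}{h(a)}\le C.$$
Finally, $K-J(w)=\frac12Q(w-w^*)+\langle w,Aw^*-\sigma\rangle$. □

The optimal width is therefore a soft-thresholded standard error. It is also the multiplier of the constraint $Aw\ge\sigma$, which asks that each kind of applicant take part in enough mistakes to dilute the uncertainty about her.

For a center $c\in\mathbb R^{kd}$ and widths $\omega\ge0$, the rule $\mathrm{Chain}(c,\omega)$ gives applicant $a$ the interval $c\cdot a\pm\omega(a)$. It then chooses uniformly from the highest connected component of overlapping intervals. The rule $\mathrm{Reverse}(c,\omega)$ is the same, except that when this component has exactly two members it takes the one with the *lower* estimate. Put $\kappa=\frac12$ for Chain and $\kappa=1$ for Reverse.

Let $G(a;c)$ be the probability that $a$ beats all her rivals under the parameter $c$. For a round whose best applicant under $c$ is $\hat a$, let
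$$\Phi(c,\omega)=\sum_{a'\ne\hat a}\big(\omega(\hat a)+\omega(a')-c\cdot(\hat a-a')\big)_+ ,$$
where the sum is over the other applicants of that round. Call a function *$\eta$-small* if it is bounded by $\eta$ in absolute value and is $\eta$-Lipschitz within each group. The next two lemmas are proved in the supplement.

**Lemma 2 (One round).** *Let $|b-\beta|,|c-\beta|\le\varepsilon$, let $\omega\ge0$ be $\eta$-small, and let $\bar\eta=\eta+\varepsilon\le1$. Play Chain or Reverse with true parameter $b$. Let $v_P$ and $u_P$ be the probabilities that the round has a victim in $P$ and a beneficiary in $P$, respectively. Uniformly in $a$ and $P$:*

*(a) $G(a;b)=G(a;\beta)+g(a)\cdot(b-\beta)+O(\varepsilon^2)$. The best applicants under $b$ and $c$ differ with probability $O(\varepsilon)$.*

*(b) $v_P-u_P=g_P\cdot(b-c)+O(\bar\eta^2)$.*

*(c) $v_P+u_P=2\kappa\langle1_P,A\omega\rangle+O(\varepsilon+\bar\eta^2)$.*

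*(d) The expected regret is at most $\kappa Q(\omega)+O(\varepsilon\bar\eta+\bar\eta^3)$.*

*(e) $\mathbb E\,\Phi(c,\omega)=Q(\omega)+O(\bar\eta^3)$.*

**Lemma 3 (Rough widths).** *Fix a bounded Borel function $w\ge0$. Let $\tau\to0$ and $|b-\beta|=o(\tau)$. Then $\mathbb E\,\Phi(b,\tau w)=(Q(w)+o(1))\tau^2$. For fixed $\theta\in(0,1)$, the expected number of applicants $a'\neq a_t^*$ in round $t$ with*
$$\big|\tau w(a_t^*)+\tau w(a')-b\cdot(a_t^*-a')\big|\le\theta\tau$$
*is at most $(C\theta+o(1))\tau$.*

### 3.1 BalancedChaining

For an interval $E$ of rounds, define the ridge estimate and its confidence widths by
$$H_E=I+\sum_{t\in E}a_ta_t^\top,\qquad c_E=H_E^{-1}\sum_{t\in E}r_ta_t,\qquad\omega_E(a)=\alpha\|a\|_{H_E^{-1}},$$
where $\alpha=1+\sqrt{2\log(kT^3)+d\log(1+T)}$. Up to the choice of $\alpha$, RidgeFair [5] plays $\mathrm{Chain}(c_{[1,t-1]},\omega_{[1,t-1]})$ in round $t$.

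> **procedure** BalancedChaining$(T,\gamma)$
>
> 1. Divide the rounds into blocks $E_1,E_2,\dots$ of length $m=\lceil\gamma T\rceil$. The last block may be shorter.
> 2. In $E_1$ and $E_2$, run RidgeFair.
> 3. From these two blocks, compute an approximate maximizer $\hat w$ of (1), as specified in Section 5.2.
> 4. In each block $E_n$ with $n\ge3$, play $\mathrm{Chain}\big(c_{E_{n-1}},\ \max\{\tau\hat w,\ \omega_{E_{n-1}}\}\big)$.

The *reversed variant* replaces Chain by Reverse, and $\tau\hat w$ by $\tau\hat w/2$, in step 4.

**Theorem 1.** *BalancedChaining is $T^{-2}$-fair on every instance. If the instance is regular and $\log^2T\ll\gamma^{-2}\ll\sqrt T$, then it is $\gamma$-balanced and*
$$R(T)\le\frac{K+o(1)}{\gamma^2}.$$
*Under the same conditions, the reversed variant is $\gamma$-balanced and has $R(T)\le(K/2+o(1))/\gamma^2$.*

*Proof sketch.* The intervals always contain valid confidence intervals, which gives fairness. By Lemmas 1 and 2, the regret is about $\frac12Q(w^*)\tau^2T$, and $V_P+B_P$ is at least about $\langle1_P,\sigma\rangle\tau T$.

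By Lemma 2(b), the widths have no first-order effect on $V_P-B_P$. What matters is the time average of the centers. This is why step 4 discards all but the latest block. Almost every observation then has the same weight in that average, which makes it an efficient estimate of $b$. Consequently $V_P-B_P$ has second moment about $T\|g_P\|_{\Sigma^{-1}}^2\le T\langle1_P,\sigma\rangle^2$. The full proof is in Section 5.3. □

### 3.2 Optimality and Uniqueness

The next two theorems assume a regular instance and $1\ll\gamma^{-2}\ll T$. They apply even to algorithms that know the $\mathcal D_i$ and $U_T$.

**Theorem 2.** *Every $\gamma$-balanced algorithm has $R(T)\ge(K/2-o(1))/\gamma^2$. If it is also $\delta_T$-fair on $U_T$ with $\delta_T\to0$, then $R(T)\ge(K-o(1))/\gamma^2$.*

For example, an algorithm with regret $O(\log T)$ cannot be $\gamma$-balanced for any $\gamma\ll1/\sqrt{\log T}$.

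Let $\Pi_T=N(\beta,\lambda^2I/T)$ with $\lambda=\min\{\log\log T,\gamma^{-1/2}\}$. Its mass outside $U_T$ vanishes faster than any power of $T$.

**Theorem 3.** *Suppose an algorithm is $\gamma$-balanced, is $\delta_T$-fair on $U_T$ with $\delta_T\to0$, and has $R(T)\le(K+o(1))/\gamma^2$. Let $\pi_t^{\mathrm{ch}}$ be the selection distribution of $\mathrm{Chain}(b,\tau w^*)$ on the applicants of round $t$. For $b\sim\Pi_T$, the algorithm makes $\Theta(\tau T)$ mistakes in expectation, while*
$$\mathbb E\sum_t\|\pi_t-\pi_t^{\mathrm{ch}}\|_1=o(\tau T).$$

*Proof of Theorems 2 and 3.* By passing to a subsequence, we may assume $R(T)=O(\tau^2T)$. Draw $b\sim\Pi_T$ and include this draw in all expectations. The event $b\notin U_T$ contributes negligibly to each of them. In particular, the average regret $\bar R$ is at most $R(T)+o(1)$. Also $\mathbb E|b-\beta|=O(\lambda/\sqrt T)=o(\tau)$.

**Step 1: the posterior.** Two qualities in a round are within $\tau$ of each other with probability $O(\tau)$. The expected number of mistakes is therefore at most
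$$\bar R/\tau+O(\tau T)=O(\tau T)=o(T).$$
Together with Lemma 2(a), this gives $T^{-1}\sum_ta_ta_t^\top\to\Sigma$ in probability.

Let $\mathcal H$ be the full transcript of applicants, choices and rewards. Its likelihood depends on $b$ only through $\prod_te^{-(r_t-b\cdot a_t)^2/2}$. So, given $\mathcal H$, the parameter $b$ is exactly Gaussian, with precision matrix $\sum_ta_ta_t^\top+TI/\lambda^2$. Since $\lambda\to\infty$, its covariance multiplied by $T$ tends to $\Sigma^{-1}$ in probability.

**Step 2: every subgroup needs mistakes.** Fix $P$ and put $s=\|g_P\|_{\Sigma^{-1}}$. We claim that
$$\mathbb E(V_P+B_P)\ge(s-o(1))\,\tau T. \tag{2}$$
We may assume $s>0$, which implies that $P$ is contested.

Let $N(c)$ count the rounds whose best applicant under $c$ lies in $P$. Then
$$V_P-B_P=N(b)-\#\{t:a_t\in P\}.$$
Given $b$, the difference $N(b)-N(\beta)$ is a sum of $T$ independent terms. By Lemma 2(a), each has mean $g_P\cdot(b-\beta)+O(|b-\beta|^2)$ and variance $O(|b-\beta|)$. Thus
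$$N(b)=N(\beta)+Tg_P\cdot(b-\beta)+o_{\mathbb P}(\sqrt T).$$
Since $N(\beta)$ is a function of $\mathcal H$, Step 1 yields
$$(V_P-B_P)/\sqrt T=X+sY+o_{\mathbb P}(1),$$
where $X$ is a function of $\mathcal H$ and $Y\sim N(0,1)$ is independent of $\mathcal H$.

Let $W$ be the value of $(V_P+B_P)/(\tau T)$ when mistakes are judged by $\beta$ instead of $b$. It is a function of $\mathcal H$, and Lemma 2(a) gives
$$\mathbb E\big|W-(V_P+B_P)/(\tau T)\big|\to0 .$$
Fix $\zeta,n>0$. With probability tending to one,
$$\frac{Z_P^2}{\gamma^2}\ge\frac{\min\{(V_P-B_P)^2/T,\ n\}}{(W+\zeta)^2}.$$
The function $x\mapsto\min\{x^2,n\}$ is bounded and Lipschitz, and $\mathbb E\min\{(x+sY)^2,n\}$ is smallest at $x=0$. Balance, conditioning on $\mathcal H$, and Jensen's inequality now give
$$1+o(1)\ \ge\ \mathbb E\min\{s^2Y^2,n\}\cdot\mathbb E\big[(W+\zeta)^{-2}\big]\ \ge\ \frac{\mathbb E\min\{s^2Y^2,n\}}{(\mathbb EW+\zeta)^2}.$$
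Let $T\to\infty$, and then let $n\to\infty$ and $\zeta\to0$. We obtain $\liminf\mathbb EW\ge s$, which proves (2).

**Step 3: combining the subgroups.** For a bounded Borel function $w\ge0$, let
$$M(w)=\sum_{t:\,a_t\ne a_t^*}\big(w(a_t^*)+w(a_t)\big).$$
Partition the applicants into finitely many Borel cells, on each of which $w$ and $g$ vary by at most $\zeta$. Summing over cells,
$$M(w)\ge\sum_P(\inf_Pw)(V_P+B_P),\qquad \sum_P(\inf_Pw)\|g_P\|_{\Sigma^{-1}}\ge\langle w,\sigma\rangle-O(\zeta).$$
Since $\zeta$ is arbitrary, (2) gives
$$\mathbb EM(w)\ge(\langle w,\sigma\rangle-o(1))\,\tau T. \tag{3}$$
Taking $w=1$ and recalling Step 1 shows that the expected number of mistakes is $\Theta(\tau T)$.

**Step 4: the cheapest mistakes.** Below, sums run over all rounds $t$ and all $j$ with $a_{t,j}\ne a_t^*$. Put
$$\Gamma_{t,j}=\tau w(a_t^*)+\tau w(a_{t,j})-b\cdot(a_t^*-a_{t,j}).$$
Then
$$\bar R=\tau\,\mathbb EM(w)-\mathbb E\sum\pi_{t,j}\Gamma_{t,j}. \tag{4}$$

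Given $b$, the variable $\Psi=\sum(\Gamma_{t,j})_+$ is a sum of $T$ independent copies of $\Phi(b,\tau w)$. For $b\in U_T$, each copy is $O(\tau)$ and is nonzero with probability $O(\tau)$. Lemma 3, bounded convergence and $\tau T\ge1$ therefore give
$$\mathbb E\Psi=(Q(w)+o(1))\gamma^{-2},\qquad\mathbb E\Psi^2=O(\gamma^{-4}). \tag{5}$$
Since $\pi_{t,j}\le1$, equations (3)–(5) imply
$$\gamma^2\bar R\ge\langle w,\sigma\rangle-Q(w)-o(1).$$
At $w=w^*/2$ the right side is $K/2-o(1)$, which proves the first claim of Theorem 2.

Now assume fairness. Take $w=w^*$ and let $\pi^*_{t,j}=\frac12\mathbf 1\{\Gamma_{t,j}>0\}$. For any $\pi\in[0,1]$, checking the signs of $\Gamma$ and $\pi-\frac12$ shows that
$$\pi\Gamma+|\Gamma|\,|\pi-\pi^*|\le\tfrac12\Gamma_++\Gamma_+\mathbf 1\{\pi>\tfrac12\}.$$
Giving an applicant other than the best a probability above $\frac12$ violates fairness. By Cauchy–Schwarz, the last terms therefore have expected sum at most $(\delta_T\,\mathbb E\Psi^2)^{1/2}+o(1)=o(\gamma^{-2})$. Substituting in (4) and using $J(w^*)=K$ gives
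$$\bar R\ \ge\ \frac{K-o(1)}{\gamma^2}+\mathbb E\sum|\Gamma_{t,j}|\,|\pi_{t,j}-\pi^*_{t,j}| . \tag{6}$$
This completes the proof of Theorem 2.

**Step 5: the case of equality.** Under the hypotheses of Theorem 3, the last term of (6) is $o(\tau^2T)$. Split according to whether $|\Gamma_{t,j}|\le\theta\tau$. Lemma 3, averaged over $b$ as above, gives
$$\mathbb E\sum|\pi_{t,j}-\pi^*_{t,j}|\le(C\theta+o(1))\tau T+\frac{o(\tau^2T)}{\theta\tau}.$$
Since $\theta$ is arbitrary, the left side is $o(\tau T)$.

Finally, $\pi^*_{t,j}=\pi^{\mathrm{ch}}_{t,j}$ unless three qualities lie within $O(\tau)$ of each other, which has probability $O(\tau^2)$ per round. The probability given to the best applicant is determined by the others. □

## 4 Balance of Standard Algorithms

Lemma 2(b) suggests why chaining did well in the experiment of [5]. To first order, widening an applicant's interval draws her into as many lotteries against slightly better rivals as against slightly worse ones. Optimism has no such symmetry.

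Here TopInterval denotes the rule that uses RidgeFair's intervals and chooses the highest upper endpoint.

**Theorem 4.** *Let the instance be regular and $b=\beta$.*

1. *RidgeFair has $\mathbb EZ_P^2=O(1/\log T)$ for every contested $P$.*
2. *If $d\ge2$, there are a contested $P$ and a constant $z>0$ such that TopInterval has $\Pr(Z_P\ge z)\to1$.*

The proof is in Section 5.4. This is an asymptotic counterpart of that experiment. It does not cover the particular instance simulated there, in which one subgroup is supported on a line.

Our characterization has two further limits. It treats $k$ and $d$ as fixed. Also, Theorem 2 holds throughout $1\ll\gamma^{-2}\ll T$, but we match it only for $\log^2T\ll\gamma^{-2}\ll\sqrt T$.

## 5 Supplement

### 5.1 Proofs of the One-Round Estimates

**Lemma 4.** *Let $y\sim\mathcal D_j$, let $\psi$ and $s\ge0$ be $\eta$-small functions, and put $\Delta=q+\psi(y)-\beta_j\cdot y$. Uniformly in $q$,*
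$$\Pr(\Delta>0)=F_j(q)+S_j^q[\psi]+O(\eta^2),\qquad \Pr(0<\pm\Delta\le s)=S_j^q[s]+O(\eta^2).$$
*Both $\mathbb E[\Delta;\,0<\Delta\le s]$ and $\mathbb E[s-\Delta;\,0<\Delta\le s]$ equal $\frac12S_j^q[s^2]+O(\eta^3)$.*

*Proof.* Extend $\psi$ and $s$ to $\mathbb R^d$ by composing with the projection onto the unit ball. After subtracting $F_j(q)$ in the first formula, each quantity is an integral over the slab $|\beta_j\cdot y-q|\le2\eta$. Let $y_0$ be the orthogonal projection of $y$ onto the central hyperplane of the slab.

Replacing $\psi(y)$ and $s(y)$ by $\psi(y_0)$ and $s(y_0)$ changes them by $O(\eta^2)$. It therefore changes each event on a set of probability $O(\eta^2)$. Replacing $p_j(y)$ by $p_j(y_0)$ changes the measure on the slab by $O(\eta^2)$ in total variation, by regularity. In the last two formulas the integrands are $O(\eta)$ and the slab has probability $O(\eta)$, so the total error there is $O(\eta^3)$.

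After these replacements, integrating along the normal direction gives the main terms exactly. □

*Proof of Lemma 2.* Condition on the applicant $a$ of group $i$, and let $q=\beta\cdot a$. For her rival $a'_j$ from group $j$, put
$$\Delta_j=c\cdot(a-a'_j),\qquad s_j=\omega(a)+\omega(a'_j).$$
Lemma 4 applies with $\psi=(c-\beta)\cdot(a-a'_j)$, which is $2\varepsilon$-small.

(a) Expand $G(a;c)=\prod_{j\ne i}\Pr(\Delta_j>0)$ by Lemma 4, and do the same for $b$. The best applicant can change only if two $\beta$-qualities are within $O(\varepsilon)$ of each other.

(b) Call a rival *close* if her $\beta$-quality is within $4\bar\eta$ of $q$. Two rivals are close with probability $O(\bar\eta^2)$. Suppose at most one is. The interval of a rival who is not close meets neither $a$'s interval nor any interval that overlaps $a$'s. There are then two cases.

- No interval overlaps $a$'s. She is chosen exactly when her estimate is highest.
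- Rival $j$ overlaps her, so $|\Delta_j|\le s_j$. The two form a whole component, which is the top one exactly when all other rivals have $\beta$-quality below $q$. In that case the lower estimate wins with probability $\kappa$.

By independence, the probability that $a$ is chosen without having the highest estimate is
$$\kappa\sum_{j\neq i}\Pr(0<-\Delta_j\le s_j)\prod_{l\ne i,j}F_l(q)+O(\bar\eta^2)=\kappa(A\omega)(a)+O(\bar\eta^2).$$
The probability that she has the highest estimate and is not chosen has the same expansion, with $\Delta_j$ in place of $-\Delta_j$. So she is chosen with probability $G(a;c)+O(\bar\eta^2)$. Since $v_P-u_P=\Pr(a_t^*\in P)-\Pr(a_t\in P)$, part (a) gives (b).

(c) Add the two probabilities just computed and integrate over $P$. Passing from the highest estimate to the true best costs $O(\varepsilon)$, by (a).

(d) The highest estimate always lies in the top component, so it exceeds the chosen applicant's estimate by at most $2k\eta$. By the same case analysis and Lemma 4, the expectation of this excess is
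$$\kappa\int\tfrac12\int\big(\omega(a)+\omega(a')\big)^2\nu_a(da')\,\mathcal D(da)+O(\bar\eta^3)=\kappa Q(\omega)+O(\bar\eta^3).$$
On a mistake, the true loss is at most this excess plus $4\varepsilon$. By (c), mistakes have probability $O(\bar\eta)$.

(e) Given $a$, the terms with $\hat a=a$ contribute
$$\sum_{j\ne i}\mathbb E[s_j-\Delta_j;\,0<\Delta_j\le s_j]\prod_{l\ne i,j}\Pr(\Delta_l>0).$$
Apply Lemma 4 and integrate over $a$. □

*Proof of Lemma 3.* Given $\zeta>0$, choose a Lipschitz function $w'$ with $0\le w'\le\sup w$ and $\|w-w'\|_{L^1(\mathcal D)}\le\zeta$. In both claims, a pair of applicants contributes only if their qualities differ by $O(\tau)$. Given either member of the pair, this has probability $O(\tau)$.

It follows that $|\mathbb E\Phi(b,\tau w)-\mathbb E\Phi(b,\tau w')|=O(\zeta\tau^2)$. Apply Lemma 2(e) to $\tau w'$ and let $\zeta\to0$ to obtain the first claim.

For the second claim, contributing pairs with $|w-w'|>\theta$ at one member have probability $O(\zeta\tau/\theta)$. Every other contributing pair satisfies the stated inequality with $w'$ and $3\theta$ in place of $w$ and $\theta$. By the first formula of Lemma 4, this has probability $O(\theta\tau)+O_{w'}(\tau^2)$. Take $\zeta=\theta^2$. □

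### 5.2 Complete Description of the Widths

Put
$$\Lambda=\max\Big\{1,\ \log\min\big\{(\gamma\log T)^{-1},\ \gamma^2\sqrt T\big\}\Big\},\qquad \ell=T^{-1/8}.$$
Fix a sequence of strictly positive Lipschitz functions on applicants that begins with the constant $1$ and is uniformly dense among the nonnegative continuous functions. Let $\mathcal W_T$ consist of those among its first $T$ members that are $\Lambda$-small and everywhere at least $1/\Lambda$.

Let $c=c_{E_1}$. For $a$ in group $i$ and any parameter $c'$, define
$$\hat G(a;c')=\prod_{j\ne i}\frac{\#\{t\in E_2:\ c'\cdot a_{t,j}<c'\cdot a\}}m .$$
Let $\hat g(a)$ have coordinates $\big(\hat G(a;c+\ell e_n)-\hat G(a;c)\big)/\ell$, where $e_1,\dots,e_{kd}$ is the standard basis. Let $\hat\sigma(a)=\sqrt m\,\|\hat g(a)\|_{H_{E_2}^{-1}}$.

The function $\hat w$ is a maximizer over $\mathcal W_T$ of
$$\hat J(w)=\frac1m\sum_{t\in E_2}\Big[\sum_iw(a_{t,i})\hat\sigma(a_{t,i})-\frac{\Phi_t(c,\ell w)}{2\ell^2}\Big],$$
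where $\Phi_t$ is $\Phi$ evaluated on the applicants of round $t$.

### 5.3 Proof of Theorem 1

**Fairness.** We use Theorem 2 of [1]. Consider ridge regression with penalty $1$, adaptively chosen features, standard Gaussian noise and a parameter of norm at most $1$. With probability at least $1-\delta'$, at all times, the estimation error in the norm of the regularized design matrix $H$ is at most $1+\sqrt{2\log(1/\delta')+\log\det H}$.

Apply this to every group and every starting round, with $\delta'=1/(kT^3)$. With probability at least $1-T^{-2}$,
$$|(c_E-b)\cdot a|\le\omega_E(a)\quad\text{for all intervals $E$ and all applicants $a$.} \tag{7}$$
On this event, every interval used contains its applicant's quality. As observed in [5], anyone better than a member of the top chain then belongs to that chain too. This proves fairness.

**Scales.** For the remaining claims we treat both variants together. All estimates are uniform over $b\in U_T$. Let $\varepsilon_0=\sqrt{\log T/m}$. The assumption on $\gamma$ gives $\Lambda\to\infty$ and $\Lambda\le\log T$. For every constant $C$, it also gives
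$$\frac{\log T}{\sqrt T}\ll\varepsilon_0\ll\ell^2,\qquad \Lambda^C\varepsilon_0\ll\tau,\qquad\Lambda^C\tau^2T\ll\sqrt T,\qquad m\log T\ll T. \tag{8}$$

By Azuma's inequality, with probability $1-O(T^{-2})$, on every interval $E$ the sum $\sum_{t\in E}a_ta_t^\top$ is within $O(\sqrt{|E|\log T})$ of the sum of its conditional means. We work on this event and on (7), and will discard further events of probability $O(T^{-2})$. The discarded events contribute $O(1/T)$ to the regret and to the expected number of mistakes, and $o(\gamma^2)$ to $\mathbb EZ_P^2$.

**The first two blocks.** Under RidgeFair with valid intervals, the best applicant is chosen with probability at least $1/k$. The conditional mean of $a_ta_t^\top$ is therefore at least $\Sigma/(2k)$ in the semidefinite order. Hence $\lambda_{\min}(H_{[1,t]})=\Omega(t)$ for $t\ge C\log T$.

For these rounds, Lemma 2 applies with $\eta,\varepsilon=O(\sqrt{\log T/t})$. The conditional probability of a mistake is $O(\sqrt{\log T/t})$, and the conditional regret is $O(\log T/t)$. Over the first two blocks, these sum to $O(\sqrt{m\log T})=o(\sqrt T)$ and $O(\log^2T)=o(\gamma^{-2})$, respectively.

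In any round, the conditional mean of $a_ta_t^\top$ differs from $\Sigma$ by at most a constant times the sum of $|b-\beta|$ and the conditional probability of a mistake. Thus
$$|c_{E_1}-\beta|=O(\varepsilon_0),\qquad H_{E_2}/m=\Sigma+O(\varepsilon_0).$$

**The widths are nearly optimal.** The applicants of $E_2$ are independent of $c=c_{E_1}$. The Dvoretzky–Kiefer–Wolfowitz inequality [9] says that an empirical distribution function of $m$ samples has uniform error above $x$ with probability at most $2e^{-2mx^2}$. So $\hat G=G+O(\varepsilon_0)$, uniformly in $a$, at the $kd+1$ parameters used. Lemma 2(a) gives $\hat g=g+O(\ell+\varepsilon_0/\ell)$, and hence $\hat\sigma=\sigma+O(\ell)$.

Replace $\hat\sigma$ by $\sigma$ in $\hat J$, at a cost of $O(\Lambda\ell)$. Given $c$, the summands are now independent and are $O(\Lambda/\ell)$. By Lemma 2(e), their mean is $J(w)+O(\Lambda^3\ell)$. Hoeffding's inequality and a union bound yield
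$$\max_{w\in\mathcal W_T}|\hat J(w)-J(w)|=O(\Lambda^3\ell)=o(1).$$

By density, $\max_{\mathcal W_T}J\to K$. So $J(\hat w)\to K$, and Lemma 1 gives $Q(\hat w-w^*)\to0$. Cauchy–Schwarz for the form $Q$ now implies
$$Q(\hat w)=2K+o(1),\qquad\langle1_P,A\hat w\rangle\ge\langle1_P,\sigma\rangle-o(1). \tag{9}$$

**Later blocks.** Suppose $H_{E_{n-1}}\succeq m\Sigma/2$, as holds for $n=3$. Then $\omega_{E_{n-1}}=O(\varepsilon_0)$, and (7) gives $|c_{E_{n-1}}-b|=O(\varepsilon_0)$. Since $\hat w\ge1/\Lambda$, (8) shows that the widths used in $E_n$ are exactly $\tau\hat w/(2\kappa)$.

Lemma 2 applies with $\eta=\Lambda\tau$ and $\varepsilon=O(\varepsilon_0)$, so mistakes have conditional probability $O(\Lambda\tau)$. If $E_n$ is a full block, it follows that
$$H_{E_n}/m=\Sigma+O(\Lambda\tau). \tag{10}$$
This restores the hypothesis for the next block, with constants independent of $n$.

By Lemma 2(d), (8) and (9), each round after the second block has conditional regret at most $\tau^2\big(K/(2\kappa)+o(1)\big)$. Summing proves both regret bounds. The expected number of mistakes is $o(T)$.

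**Balance.** Fix a contested $P$ and put $L=\langle1_P,\sigma\rangle>0$. By Lemma 2(c) and (9), the conditional means of the increments of $V_P+B_P$ sum to at least $(L-o(1))\tau T$. Since $\sqrt{T\log T}\ll\tau T$, Azuma's inequality gives
$$V_P+B_P\ge(L-o(1))\,\tau T \tag{11}$$
with probability $1-O(T^{-2})$.

The difference between $V_P-B_P$ and the sum of its conditional means is a martingale. Its second moment is at most the expected number of mistakes, which is $o(T)$. By Lemma 2(b) and (8), the conditional means sum to
$$-\sum_{n\ge3}|E_n|\;g_P\cdot(c_{E_{n-1}}-b)+o(\sqrt T). \tag{12}$$

For a full block $E$ other than $E_1$, combine the identity $H_E(c_E-b)=\sum_{t\in E}\xi_ta_t-b$ with (10), which also holds for $E_2$. This gives
$$m(c_E-b)=\Sigma^{-1}\sum_{t\in E}\xi_ta_t+O(1+m\Lambda\tau\varepsilon_0).$$
Over all blocks these errors total $O(\gamma^{-1}+T\Lambda\tau\varepsilon_0)=o(\sqrt T)$. Thus (12) equals
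$$-\sum_t\chi_t\,\xi_t\,g_P^\top\Sigma^{-1}a_t+o(\sqrt T)$$
for deterministic weights $\chi_t\in[0,1]$. The sum is a martingale, with second moment at most
$$g_P^\top\Sigma^{-1}\,\mathbb E\Big[\sum_ta_ta_t^\top\Big]\,\Sigma^{-1}g_P=\big(\|g_P\|^2_{\Sigma^{-1}}+o(1)\big)T\le(L^2+o(1))T.$$
Together with (11), this yields
$$\mathbb EZ_P^2\le\frac{1+o(1)}{\tau^2T}=(1+o(1))\gamma^2.\qquad\square$$

### 5.4 Proof of Theorem 4

Here $\alpha=\Theta(\sqrt{\log T})$. Write $c_t=c_{[1,t-1]}$. Whenever $\lambda_{\min}(H_{[1,t-1]})=\Omega(t)$, we have $|c_t-\beta|=O(\rho_t)$, where
$$\rho_t=\frac{1+\big|\sum_{t'<t}\xi_{t'}a_{t'}\big|}t .$$
Since $\mathbb E\rho_t^2=O(1/t)$, Minkowski's inequality shows that $\Xi=\sum_t\rho_t$ satisfies $\mathbb E\Xi^2=O(T)$.

**RidgeFair.** The bounds on the design matrix and widths from the first two blocks now apply to all rounds $t\ge C\log T$, outside an event of probability $O(T^{-2})$. By Lemma 2(b), the conditional means of the increments of $V_P-B_P$ sum to $O(\Xi+\log^2T)$. Hence $\mathbb E(V_P-B_P)^2=O(T)$.

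Since $H_{[1,t-1]}\preceq tI$, the widths in round $t$ are at least $\alpha|a|/\sqrt t$. By Lemma 2(c), there is a constant $z_P>0$ such that
$$V_P+B_P\ge2z_P\,\alpha\sqrt T-O(\Xi+\log^2T)+M,$$
where $M$ is a martingale with $\mathbb EM^2=O(T)$. By Chebyshev's inequality, $V_P+B_P<z_P\,\alpha\sqrt T$ has probability $O(\alpha^{-2})$. Since $|Z_P|\le1$, we conclude that $\mathbb EZ_P^2=O(\alpha^{-2})$.

**TopInterval.** On (7), round $t$ loses at most $2\omega_{[1,t-1]}(a_t)$. Lemma 11 of [1] gives
$$\sum_{t'\le t}\|a_{t'}\|^2_{H_{[1,t'-1]}^{-1}}\le2kd\log(1+t),$$
so the total loss through round $t$ is $O(\sqrt t\log T)$.

By Hoeffding's inequality, with probability tending to one, for all $t\ge\sqrt T$ only $O(t^{3/4})$ of the first $t$ rounds have two qualities within $t^{-1/4}$. There are then $O(t^{3/4}\log T)$ mistakes by round $t$. Hence $H_{[1,t]}/t\to\Sigma$ in probability, uniformly over $t\ge\sqrt T$.

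For such $t$, apply Lemma 4 with $\psi=(c_t-\beta)\cdot(a-a')+\omega(a)-\omega(a')$, where $\omega=\omega_{[1,t-1]}$. Applicant $a$ is chosen with probability
$$G(a;\beta)+\frac{\alpha}{\sqrt t}\big(f(a)+o(1)\big)+O(\rho_t),\qquad f(a)=\int\big(\|a\|_{\Sigma^{-1}}-\|a'\|_{\Sigma^{-1}}\big)\nu_a(da').$$

By symmetry, $\int f\,d\mathcal D=0$. On a slice of one group with fixed quality and $h>0$, the function $f$ is a strictly increasing affine function of $\|a\|_{\Sigma^{-1}}$. For $d\ge2$, it therefore vanishes only on a null subset of the slice. So $P=\{f<0\}$ has positive measure and is contested.

The first $\sqrt T$ rounds contribute $O(\sqrt T)$ to $V_P$ and $B_P$. Summing over the remaining rounds gives
$$V_P-B_P=\alpha\sqrt T\Big(2\int_P|f|\,d\mathcal D+o_{\mathbb P}(1)\Big).$$
A mistake in a round $t\ge\sqrt T$ requires two qualities within $O(\alpha/\sqrt t)$. Hence $V_P+B_P\le C\alpha\sqrt T$ with probability tending to one, and taking the ratio proves the claim. □
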